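# The Exact Local Minimax Constant for Semi-Supervised Estimation of the Coefficients of an Optimal Linear Treatment Regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Peng and Zhou (2025) gave cube-root limit laws for three estimators of the best linear treatment regime from $n$ labeled and $N$ unlabeled subjects, with $n/N\to\rho$. We determine the best accuracy that any estimator of a coefficient can reach, including the constant. We assume a fixed dimension, a known propensity score, bounded outcomes and a nondegenerate optimum. The treatment effect and the log density are Hölder of order $s>1$ in one continuous covariate, with known order and constants, and the other covariates are bounded. The linear class may be misspecified. For power losses and for bounded continuous bowl-shaped losses, the local asymptotic minimax risk at interior points of the model equals that of one fixed Gaussian problem at the scale
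$$
\Big\{J_1+\Big(\frac{\rho}{1+\rho}\Big)^{s/(s+1)}J_2\Big\}^{(s+1)/(2s+1)}n^{-s/(2s+1)} .
$$
Here $J_1$ and $J_2$ are explicit integrals over the decision boundary. One-step estimators come arbitrarily close to this bound, and a simpler linear version gives confidence intervals at the same rate. Unlabeled data lower the bound exactly when $J_2>0$, which never happens if a linear regime is optimal among all regimes.

*Key words and phrases:* Local asymptotic minimaxity, optimal treatment regime, precision medicine, semi-supervised inference.

## 1. Introduction

An individualized treatment regime (ITR) chooses a treatment from the characteristics of a patient. Linear regimes are popular because they are easy to read and to apply. Direct-search methods estimate the best one by maximizing an estimated value function, without a model for the treatment effect (Zhang et al., 2012; Kitagawa and Tetenov, 2018). The criterion is a step function, so its maximizer follows the cube-root theory of Kim and Pollard (1990).

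Smoothing the criterion helps. In binary choice models, Horowitz (1992, 1993) obtained the rate $n^{-s/(2s+1)}$ and showed that the exponent is optimal. Wu and Wang (2021) applied smoothing to treatment regimes, and Feng, Ning and Zhao (2022) treated high-dimensional thresholds. Chen and Gao (2025) derived minimax rates for general integrals over submanifolds. These lower bounds identify rates and leave the constant open.

In health records, covariates and treatments are often known for many patients whose outcomes have not been ascertained. Semi-supervised (SS) methods for treatment regimes include those of Sonabend-W et al. (2023), Gunn, Lu and Song (2024) and Peng, Zhou and Lu (2026). The work closest to ours is Li, Peng and Zhou (2025). Their Theorem 1 states that a supervised, a pooled and a weighted estimator converge at rate $n^{-1/3}$ to maximizers of Gaussian processes with quadratic drift. The stated covariance multipliers are
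$$
1,\qquad \{\rho/(1+\rho)\}^2,\qquad \lambda^2+(1-\lambda)^2\rho^2, \tag{1.1}
$$
where $\lambda$ is a weight. That theorem ranks three procedures. It does not say how accurate the best procedure is, or how much information the unlabeled sample holds. When $N$ is proportional to $n$, the second question concerns constants, so rates cannot answer it.

This paper answers both questions for any smooth scalar function of the coefficients, under conditions C1–C3 below. To our knowledge, the exact constant is new even without unlabeled data. Each point of the decision boundary carries two kinds of information, one in the outcomes and one in the covariate density. With a suitable bandwidth for each point and each kind, all of it combines without loss into a single one-dimensional Gaussian experiment.

Several ingredients are borrowed. Rescaling a pointwise problem to a fixed white noise problem follows Donoho and Low (1992), and the use of a hardest subproblem follows Donoho and Liu (1991). Splitting an estimator into a labeled residual term and a pooled regression term goes back to Robins, Rotnitzky and Zhao (1994); see also Zhang, Brown and Cai (2019). Adjusting a local estimator by a function of the remaining covariates is used by Noack, Olma and Rothe (2021).

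Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 treats inference, Section 5 works out an example, and Section 6 discusses limitations. Proofs are in the Supplementary Material at the end.

## 2. Methodology

### 2.1 Notations and data representation

Let $Y$ be the outcome, $A\in\{0,1\}$ the treatment, and $X=(X_1,W')'\in\mathbb R^p$ the covariates. We observe $n$ independent copies of $(X,A,Y)\sim P$ and $N$ further independent copies of $(X,A)$. Throughout, $p$ is fixed, $n\to\infty$ and $n/N\to\rho\in[0,\infty]$. Put $\tau=\rho/(1+\rho)$. The supervised case $N=0$ has $\tau=1$.

The propensity score $\pi(x)=P(A=1\mid X=x)$ is known. Write $x=(t,w)$. Let $Q$ be the law of $W$, and let $f(t,w)$ be the conditional density of $X_1$ given $W=w$. Define
$$
\mu_j(x)=E(Y\mid X=x,A=j),\qquad D=\mu_1-\mu_0,
$$
$$
\varepsilon=\frac{(A-\pi)(Y-\mu_A)}{\pi(1-\pi)},\qquad \sigma^2(x)=E(\varepsilon^2\mid X=x).
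$$
Under the usual identification assumptions, $D$ is the conditional average treatment effect. The best linear regime is indexed by the maximizer $\beta_P$ of
$$
\Delta_P(\beta)=E\{D(X)I(X_1+\beta'W\ge0)\}
$$
over a closed ball $\mathcal B\subset\mathbb R^{p-1}$. The target is $\psi(\beta_P)$, where $\psi$ is real-valued and twice continuously differentiable, with nonvanishing gradient on $\mathcal B$.

**Remark 1.** We normalize the coefficient of $X_1$ to one. The unit-norm coefficients of $W$ used by Li, Peng and Zhou (2025) correspond to $\psi(\beta)=\beta_j/(1+\|\beta\|^2)^{1/2}$. The vector $W$ may contain an intercept and discrete variables.

Fix $s>1$, let $k=\lceil s\rceil-1$, and for a function on an interval put
$$
[g]_s=\sup_{u\ne v}|g^{(k)}(u)-g^{(k)}(v)|/|u-v|^{s-k}.
$$
Fix positive constants $K,C_D,C_f$ and a compact set $\mathcal W$. Let $\mathcal I$ be a compact interval containing $[-\beta'w-1,-\beta'w+1]$ for all $\beta\in\mathcal B$ and $w\in\mathcal W$. The model $\mathcal P$ consists of the laws with propensity score $\pi$ that satisfy the following conditions.

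- **C1.** $W\in\mathcal W$, $|Y|\le K$ and $1/K\le\pi\le1-1/K$. On $\mathcal I\times\mathcal W$, $\sigma^2\ge1/K$, and the conditional law of $(A,Y)$ given $X=(t,w)$ is $K$-Lipschitz in $t$ in total variation.
- **C2.** On $\mathcal I$, for every $w\in\mathcal W$, we have $|\log f(\cdot,w)|\le K$, $[D(\cdot,w)]_s\le C_D$ and $[\log f(\cdot,w)]_s\le C_f$.
- **C3.** $\beta_P$ lies at distance at least $1/K$ from the boundary of $\mathcal B$, and $\Delta_P(\beta_P)-\Delta_P(\beta)\ge\|\beta-\beta_P\|^2/K$ on $\mathcal B$.

No smoothness in $w$ is required, and the sign of $D$ need not follow a linear rule. We call $P$ *interior* if C1–C3 also hold with smaller values of $K$, $C_D$ and $C_f$.

The gradient and negative Hessian of $\Delta_P$ are
$$
S_P(\beta)=\int (Df)(-\beta'w,w)\,w\,dQ,\qquad H_P(\beta)=\int\partial_t(Df)(-\beta'w,w)\,ww'\,dQ .
$$
Write $H_P=H_P(\beta_P)$ and $a(w)=\nabla\psi(\beta_P)'H_P^{-1}w$. A subscript $\circ$ denotes evaluation on the decision boundary, as in $D_\circ(w)=D(-\beta_P'w,w)$. Our bound is expressed through
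$$
J_1=C_D^{\frac1{s+1}}\int f_\circ|a|^{\frac{2s+1}{s+1}}\sigma_\circ^{\frac{2s}{s+1}}\,dQ,\qquad
J_2=C_f^{\frac1{s+1}}\int f_\circ|aD_\circ|^{\frac{2s+1}{s+1}}\,dQ, \tag{2.1}
$$
$$
J=J_1+\tau^{s/(s+1)}J_2,\qquad r_n=J^{(s+1)/(2s+1)}n^{-s/(2s+1)}. \tag{2.2}
$$

### 2.2 Supervised and semi-supervised estimation

Call $\phi\in C_c^\infty(\mathbb R)$ a *kernel* if $\int\phi q=q(0)$ for every polynomial $q$ of degree at most $k$. Let $\nu(x)$ be a fixed bounded function that is uniformly Lipschitz in $t$, and put $V=(A-\pi)(Y-\nu)/\{\pi(1-\pi)\}$. The usual smoothed estimator $\check\beta$, based on $m$ labeled subjects, maximizes
$$
\check\Delta(\beta)=\frac1m\sum_{i=1}^mV_i\int_{-\infty}^{(X_{i1}+\beta'W_i)/h}\phi(v)\,dv,\qquad h=h_0m^{-1/(2s+1)}, \tag{2.3}
$$
for a kernel $\phi$ and a constant $h_0>0$. We use it as a starting point.

A small bias correction is needed when $s$ is an integer. Let $\Pi_D(u)$ and $\Pi_f(u)$ be the Taylor polynomials of degree $k$ of $D(t+u,w)$ and $\log f(t+u,w)$ at $u=0$. Let $\kappa_1(x)$ and $\kappa_2(x)$ be the coefficients of $u^{k+1}$ in $\{\Pi_D(u)-\Pi_D(0)\}e^{\Pi_f(u)}$ and $\Pi_D(0)e^{\Pi_f(u)}$, respectively. They involve derivatives of order at most $k$.

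**Step 1.** Set aside two pilot groups of $n_0=\lfloor n/\log n\rfloor$ labeled subjects each. From the first group, compute the maximizer $\tilde\beta$ of (2.3) and the negative Hessian $\tilde H$ there. Put $\hat a(w)=\nabla\psi(\tilde\beta)'\tilde H^{-1}w$.

From the same group, estimate the boundary values of $\mu_0,\mu_1,\sigma^2,f,\kappa_1,\kappa_2$ as functions of $w$, and put $\hat D=\hat\mu_1-\hat\mu_0$. Only consistency is needed, and Lemma S3 gives a construction.

Let $\hat E$ denote the average over the second group, and obtain $\hat J_1,\hat J_2$ from (2.1) by substitution. Truncate all estimates to the ranges implied by C1–C3. In particular, $\hat\sigma^2$, $\hat J_1$ and the eigenvalues of $\tilde H$ stay bounded away from zero.

**Step 2.** Let $n_1=n-2n_0$, $\tau_n=n_1/(n_1+N)$ and $\hat J=\hat J_1+\tau_n^{s/(s+1)}\hat J_2$. Define
$$
h=(n_1\hat J)^{-\frac1{2s+1}},\quad \hat r=\hat Jh^s,\quad
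\hat b_1=\Big(\frac{|\hat a|\hat\sigma^2}{C_D}\Big)^{\frac1{s+1}},\quad
\hat b_2=\Big(\frac{\tau_n|\hat a\hat D|}{C_f}\Big)^{\frac1{s+1}} . \tag{2.4}
$$

**Step 3.** Let $U=X_1+\tilde\beta'W$ and $\phi_{(b)}(u)=\phi(u/b)/b$. Let $\hat\varepsilon$ be $\varepsilon$ with $\hat\mu_A(W)$ in place of $\mu_A(X)$. For $\phi\in C_c^\infty$, use the subjects outside the pilot groups to form
$$
\hat S(\phi)=\frac1{n_1}\sum_{\text{labeled}}\hat a\,\hat\varepsilon\,\phi_{(h\hat b_1)}(U)
+\frac1{n_1+N}\sum_{\text{all}}\hat a\,\hat D\,\phi_{(h\hat b_2)}(U)-\hat\kappa\int v^{k+1}\phi(v)\,dv. \tag{2.5}
$$
Here $\hat\kappa=h^{k+1}\hat E\{\hat a(\hat\kappa_1\hat b_1^{k+1}+\hat\kappa_2\hat b_2^{k+1})\}$, and summands with zero bandwidth are zero. For a kernel $\phi_0$, the *linear SS estimator* is
$$
\hat\psi_{\rm lin}=\psi(\tilde\beta)+\hat S(\phi_0).
$$

**Remark 2.** Li, Peng and Zhou (2025) impute with the regression of $V$ on the linear index. If $W$ contains an intercept, that regression vanishes on the optimal boundary, because $S_P(\beta_P)=0$. The imputation $\hat D(w)$ in (2.5) instead records how the effect varies along the boundary.

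### 2.3 Minimax estimation with a nonlinear correction

Linear estimators are generally not exactly minimax in pointwise problems (Sacks and Strawderman, 1982), so we allow a correction. Let the loss $\ell$ be either $|x|^q$ with $q>0$, or a bounded, continuous, nonconstant, nondecreasing function of $|x|$ with $\ell(0)=0$.

Consider the Gaussian experiment
$$
Z(\phi)=\int\phi g+\xi(\phi),\qquad \phi\in C_c^\infty(\mathbb R), \tag{2.6}
$$
where $\xi$ is standard white noise. For a possibly randomized estimator $T$ of $g(0)$, put
$$
\mathcal R(T)=\sup_{[g]_s\le1}E_g\,\ell\{T-g(0)\},\qquad \mathfrak m_s(\ell)=\inf_T\mathcal R(T).
$$
The number $\mathfrak m_s(\ell)$ depends only on $s$ and $\ell$. A kernel estimator shows that it is finite. It is positive because any two compactly supported drifts give equivalent laws.

A *local rule* has the form
$$
T=Z(\phi_0)+\Gamma\{Z(\phi_1),\dots,Z(\phi_d),\zeta\}.
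$$
Here $\phi_0$ is a kernel, $\phi_1,\dots,\phi_d\in C_c^\infty$ are orthogonal to the polynomials of degree at most $k$, and $\zeta$ is an independent Gaussian vector. The function $\Gamma$ is continuous and satisfies $|\Gamma|\le C(1+\|\zeta\|)$.

Let $\mathcal G=\{g\in C_c^\infty:[g]_s\le1\}$. For a finite set $F\subset\mathcal G$, let $\mathfrak m(F)$ be the minimax risk in (2.6) with $g$ restricted to $F$.

**Lemma 1.** $\ \sup_F\mathfrak m(F)=\mathfrak m_s(\ell)=\inf\{\mathcal R(T):T\text{ is a local rule}\}$.

Each local rule defines an estimator in the original problem:
$$
\hat\psi_T=\psi(\tilde\beta)+\hat S(\phi_0)+\hat r\,\Gamma\{\hat S(\phi_1)/\hat r,\dots,\hat S(\phi_d)/\hat r,\zeta\}. \tag{2.7}
$$

## 3. Asymptotic Properties

Fix $P_0\in\mathcal P$, and evaluate $r_n$ at $P_0$. The local risk of an estimator $\hat\psi$ is
$$
\mathcal R_{n,\delta}(\hat\psi;r_n)=\sup_{P\in\mathcal P:\ \mathrm{TV}(P,P_0)\le\delta}E_P\,\ell\Big\{\frac{\hat\psi-\psi(\beta_P)}{r_n}\Big\}.
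$$
For a kernel $\phi$, let $B(\phi)=\sup_{[g]_s\le1}|\int\phi g-g(0)|$. By Taylor's theorem, $B(\phi)\le\int|v|^s|\phi(v)|\,dv/k!$.

**Theorem 1.** *Let $\mathcal P$ be defined by C1–C3, let $P_0\in\mathcal P$, and let $n/N\to\rho\in[0,\infty]$.*

*(a) Suppose $P_n\in\mathcal P$ and $\mathrm{TV}(P_n,P_0)\to0$. Under $P_n$, we have $\hat r/r_n\to1$ in probability and*
$$
\{\hat\psi_{\rm lin}-\psi(\beta_{P_n})\}/\hat r=B_n+\|\phi_0\|_2\,\xi_n .
$$
*Here $B_n$ depends on the data only through the pilot groups, and $|B_n|\le B(\phi_0)+o_p(1)$. The conditional law of $\xi_n$ given those groups converges in probability to $N(0,1)$.*

*(b) For every $\epsilon>0$ there is a local rule $T$, depending only on $s$, $\ell$ and $\epsilon$, such that*
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\delta}(\hat\psi_T;r_n)\le\mathfrak m_s(\ell)+\epsilon .
$$

*(c) If $P_0$ is interior, then for every $\delta>0$,*
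$$
\liminf_{n\to\infty}\ \inf_{\hat\psi}\mathcal R_{n,\delta}(\hat\psi;r_n)\ge\mathfrak m_s(\ell),
$$
*where the infimum is over all estimators based on both samples.*

Parts (b) and (c) identify the local minimax risk exactly. The estimator in (b) does not depend on $P_0$. For squared error, the risk is asymptotically
$$
\mathfrak m_s(x^2)\,\{J_1+\tau^{s/(s+1)}J_2\}^{2(s+1)/(2s+1)}\,n^{-2s/(2s+1)} .
$$

Since $s>1$, we have $n^{1/3}r_n\to0$. On the scale of (1.1), our estimators therefore have multiplier zero for every $\rho$. The scale $r_n$ remains exact at $\rho=0$, where the pooled limit in (1.1) degenerates. The lower bound applies to the estimators of Li, Peng and Zhou (2025) as it does to all others.

Condition C2 asks somewhat more in the direction $X_1$ than the continuous differentiability usual in cube-root theory. The regularity conditions of Li, Peng and Zhou (2025) appear in a supplement that we have not consulted, and we do not claim that they imply C1–C3.

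Theorem 1 also gives the value of the unlabeled sample. The two samples together have the same scale (2.2) as $n\cdot\mathrm{Eff}$ labeled subjects alone, where
$$
\mathrm{Eff}=\Big\{\frac{J_1+J_2}{J_1+\tau^{s/(s+1)}J_2}\Big\}^{(s+1)/s}. \tag{3.1}
$$
This factor does not depend on the loss. For $\rho<\infty$, it exceeds one exactly when $Q(aD_\circ\ne0)>0$. If the best linear regime is optimal among all regimes, continuity in $t$ forces $D_\circ=0$ almost surely. In that case no amount of unlabeled data improves the first-order local minimax risk.

The next result compares the bound with ordinary smoothing. Put
$$
I_1=\int f_\circ|a|(C_D+C_f|D_\circ|)\,dQ,\qquad I_2=\int f_\circ a^2(\sigma_\circ^2+D_\circ^2)\,dQ .
$$
Let $\bar J=I_1^{1/(s+1)}I_2^{s/(s+1)}$, and let $\bar r_n$ be the scale in (2.2) with $\bar J$ in place of $J$.

**Theorem 2.** *Let $P_0$ be interior, and let $\check\beta$ maximize (2.3) with $m=n$ and any fixed $\phi$, $h_0$ and $\nu$ as in Section 2.2. For every $\delta>0$,*
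$$
\liminf_{n\to\infty}\mathcal R_{n,\delta}\{\psi(\check\beta);\bar r_n\}\ge\mathfrak m_s(\ell).
$$
*Moreover, $\bar J\ge J_1+J_2\ge J$. The first inequality is strict unless $|a|\sigma_\circ^2$ is almost surely constant on $\{a\ne0\}$.*

Outside this special case, no such choice of kernel, bandwidth constant and augmentation makes (2.3) locally minimax under squared error, even when $N=0$.

## 4. Variance Estimation

No resampling is needed. By Theorem 1(a), $\widehat{\rm se}=\hat r\|\phi_0\|_2$ is a consistent standard error for $\hat\psi_{\rm lin}$. The bias may be of the same order, and we allow for it as in Armstrong and Kolesár (2020).

Let $z_\alpha(b)$ be the $1-\alpha$ quantile of $|N(b,1)|$. This quantile is continuous and increasing in $|b|$. Theorem 1(a) therefore shows that
$$
\hat\psi_{\rm lin}\pm z_\alpha\{B(\phi_0)/\|\phi_0\|_2\}\,\widehat{\rm se}
$$
has asymptotic coverage at least $1-\alpha$ along every sequence $P_n\to P_0$ in $\mathcal P$. Its length is of order $n^{-s/(2s+1)}$.

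## 5. An Example

Let $W=(1,X_2)'$, where $X_2$ equals $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let $X_1$ be independent of $X_2$ and uniform on $\mathcal I$, and let $\pi=1/2$. Let $Y$ equal $AD(X)$ plus independent uniform noise, where
$$
D(X)=X_1+\vartheta(2X_2^2-1).
$$
Then $\Delta_P(0)-\Delta_P(\beta)$ is proportional to $E(\beta'W)^2$. If $\mathcal B$ is centered at zero, then $\beta_P=0$, and $P$ is interior for large $K$. Since $|D_\circ|=|\vartheta|$ and $\sigma$ is constant,
$$
J_2/J_1=(C_f|\vartheta|/C_D)^{1/(s+1)}(\vartheta^2/\sigma^2)^{s/(s+1)}
$$
for every target $\psi$. Table 1 evaluates (3.1) in one case.

**Table 1:** Equivalent labeled sample size, divided by $n$, for $s=2$, $C_f=C_D$ and $\vartheta=\sigma=1$

| $N/n$ | 0 | 1 | 7 | 26 | $\infty$ |
|---|---|---|---|---|---|
| Eff | 1.00 | 1.36 | 2.02 | 2.41 | 2.83 |

When $\vartheta=0$, the linear class is correct and every entry equals one.

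## 6. Conclusion

Under C1–C3, the local difficulty of estimating a coefficient of the best linear regime is measured by the single number $J_1+\tau^{s/(s+1)}J_2$. The first term comes from outcome noise, and unlabeled data do not reduce it. The second comes from uncertainty about the covariate density at boundary points where treatment matters.

The result has several limits. The estimators use $s$ and the constants defining $\mathcal P$. We have no closed form for $\mathfrak m_s(\ell)$, although it cancels from (3.1). The correction $\Gamma$ comes from a compactness argument, so $\hat\psi_{\rm lin}$ is the more practical estimator. Each coordinate can be estimated optimally, but we have not found the exact constant for a loss on the whole vector. Unknown propensity scores are also left open.

## Supplementary Material

Constants $C,c>0$ may change from line to line and do not depend on the sample sizes. A bounded function with bounded seminorm on $\mathcal I$ has bounded derivatives up to order $k$. Hence $[Df]_s\le C$, and $H_P(\cdot)$ is Hölder continuous uniformly over $\mathcal P$.

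Condition C3 gives $S_P(\beta_P)=0$ and $H_P\succeq(2/K)I$. Since also $H_P\preceq CE(WW')$, the quantity $J_1$ is bounded away from zero on $\mathcal P$.

For each of our losses and each $\epsilon>0$, there is $\gamma>1$ such that
$$
\ell(\gamma x)\le(1+\epsilon)\ell(x)+\epsilon\quad\text{for all }x. \tag{S.1}
$$

### S1. The Gaussian problem

We use the logarithmic cutoff familiar from analysis.

**Lemma S1.** *For each $\epsilon>0$ there is $\chi\in C_c^\infty$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, such that the following holds. Let $R$ be defined on an interval containing zero, with $R(0)=\dots=R^{(k)}(0)=0$. For every $L>0$, with $\chi_L=\chi(\cdot/L)$, both $\chi_LR$ and $(1-\chi_L)R$ have seminorm at most $(1+\epsilon)[R]_s$.*

*Proof.* Take $\chi(u)=\chi_0(\eta\log|u|)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals one on $(-\infty,0]$ and vanishes on $[1,\infty)$. Let $\theta$ be $\chi_L$ or $1-\chi_L$. Then $\theta$ is even, and $|\theta^{(j)}(u)|\le C\eta|u|^{-j}$ for $1\le j\le k+1$ and $\eta\le1$.

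Assume $[R]_s=1$ and put $\alpha=s-k$. We have $|R^{(j)}(u)|\le|u|^{s-j}$ for $j\le k$. By the Leibniz rule, $(\theta R)^{(k)}=\theta R^{(k)}+G$, where $|G'(u)|\le C\eta|u|^{\alpha-1}$. Thus $|G(u)-G(v)|\le C\eta|u-v|^\alpha$. For $0<|v|\le|u|$,
$$
|(\theta R^{(k)})(u)-(\theta R^{(k)})(v)|\le|u-v|^\alpha+C\eta|v|^\alpha\log|u/v| .
$$
Finally, $|v|^\alpha\log|u/v|\le(|u|^\alpha-|v|^\alpha)/\alpha\le|u-v|^\alpha/\alpha$. Take $\eta$ small. ∎

**Proof of Lemma 1.** Put $\mathfrak m^-=\sup_F\mathfrak m(F)$. Clearly $\mathfrak m^-\le\mathfrak m_s(\ell)\le\mathcal R(T)$ for every local rule. It suffices to find local rules whose risks approach $\mathfrak m^-$. Fix $\epsilon>0$.

*Step 1: compactly supported drifts.* Let $\mathcal G(v_0)$ consist of the functions with $[g]_s\le1$ and support in $[-v_0,v_0]$. It is compact in the uniform norm. By mollification, it has arbitrarily fine finite nets $F\subset\mathcal G\cap\mathcal G(v_0+1)$. All these functions satisfy $|g(0)|\le(v_0+1)^s$.

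Choose a rule $T_0$ with risk at most $\mathfrak m^-+\epsilon/3$ on $F$. By sufficiency, we may take it to be a function of $\{Z(g):g\in F\}$ and an independent normal variable. We may truncate it at $\pm(v_0+1)^s$. By $L_1$ approximation, we may make it continuous at a further cost $\epsilon/3$.

The total variation distance between two laws in (2.6) is at most the $L_2$ distance between their drifts. Also, $\ell$ is bounded and uniformly continuous on bounded sets. For a fine enough net, $T_0$ therefore has risk at most $\mathfrak m^-+\epsilon$ on all of $\mathcal G(v_0)$.

*Step 2: general drifts.* Take $\gamma=(1+\eta^2)^{1/2}$ satisfying (S.1), and let $\xi_1,\xi_2$ be auxiliary independent white noises. By the standard Gaussian splitting device, $Z_1=Z+\eta\xi_1$ and $Z_2=Z-\xi_1/\eta$ are independent. Choose $\omega_j\in C_c^\infty$ with $\int\omega_j(v)v^i\,dv=I(i=j)$ for $0\le i,j\le k$, and put
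$$
\hat q(v)=\sum_{j=0}^kZ_2(\omega_j)v^j .
$$
If $[g]_s\le1$, then $g-\hat q=R+e$, where $R$ is the Taylor remainder of $g$ at zero and $e$ is a polynomial of degree at most $k$. The coefficients $e_j$ are Gaussian, with fixed variances and with means bounded uniformly in $g$.

Take $\chi$ from Lemma S1 with factor $(1+\gamma)/2$. For $L\ge1$ define
$$
\tilde Z(\phi)=Z_1(\chi_L\phi)-\int\chi_L\phi\,\hat q+\gamma\,\xi_2\{(1-\chi_L^2)^{1/2}\phi\}.
$$
Given $Z_2$, the process $\tilde Z/\gamma$ follows (2.6) with drift $\tilde g=\chi_L(g-\hat q)/\gamma$. Scaling gives
$$
\gamma[\tilde g]_s\le(1+\gamma)/2+CL^{k-s}\max_j|e_j| .
$$
So $\tilde g\in\mathcal G(v_0)$ with $v_0=CL$, except on an event of probability at most $C\exp(-cL^{2(s-k)})$.

Set $T=\hat q(0)+\gamma T_0(\tilde Z/\gamma)$. Then $T-g(0)=\gamma\{T_0-\tilde g(0)\}$. Off the exceptional event, the conditional risk is at most $(1+\epsilon)(\mathfrak m^-+\epsilon)+\epsilon$. On that event, the error is at most $|e_0|+CL^s$. Its contribution to the risk thus vanishes as $L\to\infty$, uniformly in $g$.

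It remains to check the form of $T$. Up to auxiliary Gaussian variables, $\hat q(0)$ equals $Z(\omega_0)$, and $\tilde Z(\phi)$ equals $Z$ evaluated at $\chi_L\phi-\sum_j\omega_j\int\chi_L(v)\phi(v)v^j\,dv$. This function is orthogonal to the polynomials of degree at most $k$, and $\omega_0$ is a kernel. Hence $T$ is a local rule. ∎

### S2. The pilot estimators

**Lemma S2.** *There is $c>0$ such that, uniformly over $\mathcal P$ and with probability $1-O(m^{-j})$ for every $j$, the maximizer of (2.3) satisfies*
$$
\|\check\beta-\beta_P\|\le Ch^s\log m,\qquad\|\nabla^2\check\Delta(\check\beta)+H_P\|\le Cm^{-c},
$$
$$
\|\check\beta-\beta_P-H_P^{-1}\nabla\check\Delta(\beta_P)\|\le Cm^{-c}h^s .
$$

*Proof.* We have
$$
E\nabla\check\Delta(\beta)=\iint\phi(v)(Df)(hv-\beta'w,w)\,w\,dv\,dQ,
$$
with analogous formulas for $\check\Delta$ and $\nabla^2\check\Delta$. The biases of $\check\Delta$, $\nabla\check\Delta$ and $\nabla^2\check\Delta$ are therefore $O(h)$, $O(h^s)$ and $O(h^{\min(s-1,1)})$, uniformly on $\mathcal B$.

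Apply Bernstein's inequality on a polynomially fine grid, and interpolate using the bounded derivatives of $\phi$. With the stated probability, the three uniform deviations from the mean are at most $\log m$ times
$$
m^{-1/2},\qquad (mh)^{-1/2}\asymp h^s,\qquad (mh^3)^{-1/2}\asymp h^{s-1}.
$$
Then C3 gives $\|\check\beta-\beta_P\|^2\le Ch$. So $\check\beta$ is interior to $\mathcal B$, and $-\nabla^2\check\Delta=H_P+O(m^{-c})$ on the segment from $\beta_P$ to $\check\beta$. Expanding $\nabla\check\Delta(\check\beta)=0$ along this segment proves the claims, after decreasing $c$. ∎

**Lemma S3.** *The estimates in Step 1 can be chosen so that the following holds whenever $P_n\to P_0$ in total variation within $\mathcal P$.*

*(i) The values of $\beta_P,H_P,J_1,J_2,\bar J$ at $P_n$ converge to those at $P_0$.*

*(ii) Let $G$ be any of $\mu_0,\mu_1,\sigma^2,f,\kappa_1,\kappa_2$. Both $\hat G(w)$ and $G_{P_n}(-\tilde\beta'w,w)$ differ from $G_{P_0}(-\beta_{P_0}'w,w)$ by $o_p(1)$ in $L_1(Q_n)$.*

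*(iii) $\hat J_1$ and $\hat J_2$ are consistent.*

*Proof.* Let $\Psi_P(w)$ list $f$, $\mu_0$, $\mu_1$ and the two functions $E(Y^2\mid X,A=j)$, viewed as functions of $t\in\mathcal I$. By the Arzelà–Ascoli theorem, the uniform closure $\mathcal K$ of all these lists is compact. On $\mathcal K$, uniform convergence implies uniform convergence of the first $k$ derivatives of $D$ and $\log f$. Thus each $G$, and also $\partial_t(Df)$, is a uniformly continuous function of $(\Psi,t,\pi(t,w))$.

Consider the moments over $\mathcal I$ of $f$, and of $f$ times each other component of $\Psi$. Each is the regression on $W$ of a bounded observable variable, such as $X_1^jI(X_1\in\mathcal I)AY/\pi(X)$. Enumerate and rescale them so that
$$
M_j\{\Psi_P(w)\}=E_P(O_j\mid W=w),\qquad |O_j|\le1 .
$$
The maps $M_j$ are continuous and separate the points of $\mathcal K$. Hence $d(\Psi,\tilde\Psi)=\sum_j2^{-j}|M_j(\Psi)-M_j(\tilde\Psi)|$ induces its topology.

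Write $M_{jn}=M_j(\Psi_{P_n})$. Comparing the signed measures $M_{jn}\,dQ_n$, $M_{j0}\,dQ_0$ and $M_{j0}\,dQ_n$ gives
$$
\int|M_{jn}-M_{j0}|\,dQ_n\le4\,\mathrm{TV}(P_n,P_0).
$$
So $\int d(\Psi_{P_n},\Psi_{P_0})\,dQ_n\to0$. Also $\Delta_{P_n}\to\Delta_{P_0}$ uniformly, and C3 gives $\beta_{P_n}\to\beta_{P_0}$. This proves (i).

Partition $\mathcal W$ into $o(n_0)$ cells with diameters tending to zero. Let $\hat M_j$ be the cell averages of $O_j$, set to zero on empty cells. The stochastic error in $L_1(Q_n)$ has mean at most $C(\#\text{cells}/n_0)^{1/2}\to0$. The approximation error is at most twice the $L_1(Q_n)$ distance from $M_{jn}$ to the cellwise constant functions. It tends to zero by the last display and the density of continuous functions in $L_1(Q_0)$.

Let $\hat\Psi(w)$ minimize $\sum_j2^{-j}|\hat M_j(w)-M_j(\Psi)|$, to within $1/n$, over a countable dense subset of $\mathcal K$. The triangle inequality gives $\int d(\hat\Psi,\Psi_{P_0})\,dQ_n=o_p(1)$. Compute $\hat G(w)$ from $\hat\Psi(w)$ at $t=-\tilde\beta'w$. Uniform continuity and Lemma S2 give (ii). Chebyshev's inequality on the second pilot group gives (iii). ∎

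### S3. Proof of Theorem 1(a) and (b)

Fix a local rule $T$ and a sequence $P_n\to P_0$ in $\mathcal P$. Lemma S3 gives $\hat r/r_n\to1$ in probability. By truncation, this ratio is bounded above and away from zero, and $\hat b_1,\hat b_2$ are bounded. We condition on the pilot groups.

*Step 1: the mean.* For fixed $w$, regard $D$ and $f$ under $P_n$ as functions of $u=t+\tilde\beta'w$. Since $E(\hat\varepsilon\mid X)=D(X)-\hat D(W)$, the two sums in (2.5) have total mean
$$
\iint\phi(v)\,\hat a\,\big[\{D(h\hat b_1v)-\hat D\}f(h\hat b_1v)+\hat Df(h\hat b_2v)\big]\,dQ_n\,dv .
$$
Let $R_D$ and $R_f$ be the remainders of $D$ and $\log f$ after their Taylor polynomials of degree $k$ at $u=0$. Both are $O(|u|^s)$. Using $2s>s+1$ and $k+1\ge s$, we obtain
$$
\begin{aligned}
\{D(u)-\hat D\}f(u)&=q_1(u)+\kappa_1u^{k+1}+f(0)R_D(u)+O(\varrho),\\
\hat Df(u)&=q_2(u)+\kappa_2u^{k+1}+\hat Df(0)R_f(u)+O(\varrho).
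\end{aligned}
$$
Here $\varrho=|u|^s\{|u|+|D(0)-\hat D|\}$. The polynomials $q_1,q_2$ have degree at most $k$, and $q_1(0)+q_2(0)=D(0)f(0)$.

By Lemma S3, the $O(\varrho)$ terms contribute $o_p(h^s)$. The term $\hat\kappa$ cancels the $u^{k+1}$ terms up to $o_p(h^{k+1})$. Therefore
$$
E\hat S(\phi)=\int\phi\,q_n+\hat r\Big\{\int\phi\,g_n+o_p(1)\Big\}, \tag{S.2}
$$
where the $o_p(1)$ term is bounded. In (S.2), $q_n$ is a polynomial of degree at most $k$ with
$$
q_n(0)=\nabla\psi(\tilde\beta)'\tilde H^{-1}S_{P_n}(\tilde\beta),
$$
and
$$
g_n(v)=\hat r^{-1}\int\hat a\,f(0)\{R_D(h\hat b_1v)+\hat DR_f(h\hat b_2v)\}\,dQ_n .
$$
The function $g_n$ and its first $k$ derivatives vanish at zero. On a fixed interval containing zero and the supports of $\phi_0,\dots,\phi_d$, C2 and (2.4) give
$$
[g_n]_s\le\hat J^{-1}\int|\hat a|f(0)\{C_D\hat b_1^s+C_f|\hat D|\hat b_2^s\}\,dQ_n=1+o_p(1). \tag{S.3}
$$
This seminorm is also bounded by a constant. Extend $g_n$ to $\mathbb R$ by keeping $g_n^{(k)}$ constant beyond each endpoint, which preserves (S.3).

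*Step 2: the noise.* By (2.4), the two types of summands in (2.5) equal
$$
\frac{\operatorname{sgn}(\hat a)\,C_D\hat b_1^s\,\hat\varepsilon}{n_1h\,\hat\sigma^2}\,\phi\Big(\frac U{h\hat b_1}\Big)
\qquad\text{and}\qquad
\frac{\operatorname{sgn}(\hat a\hat D)\,C_f\hat b_2^s}{n_1h}\,\phi\Big(\frac U{h\hat b_2}\Big).
$$
They are bounded by $C/(nh)=o(\hat r)$. Moreover,
$$
E(\hat\varepsilon^2\mid X)=\sigma^2+(\mu_1-\hat\mu_1)^2/\pi+(\mu_0-\hat\mu_0)^2/(1-\pi).
$$
Cross products of the two types carry the factor $E(\hat\varepsilon\mid X)$, so they contribute $o_p\{1/(nh)\}$ to covariances. Products of means contribute $O(1/n)$. By C1 and Lemma S3,
$$
\operatorname{Cov}\{\hat S(\phi),\hat S(\tilde\phi)\}
=\frac1{n_1h}\Big[\int\phi\tilde\phi\int\hat a^2f(0)\Big\{\frac{\hat\sigma^2}{\hat b_1}+\frac{\tau_n\hat D^2}{\hat b_2}\Big\}dQ_n+o_p(1)\Big].
$$
The choice (2.4) makes the $Q_n$-integral here equal to the one in (S.3). Since $\hat J/(n_1h)=\hat r^2$, the covariance is $\hat r^2\{\int\phi\tilde\phi+o_p(1)\}$.

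By the Lindeberg theorem, the conditional law of $[\{\hat S(\phi_j)-E\hat S(\phi_j)\}/\hat r]_{j\le d}$ converges in probability to that of $[\xi(\phi_j)]_{j\le d}$. By Rosenthal's inequality, its conditional moments of each order are bounded by constants.

*Step 3: the risk.* Put $e_n=\psi(\tilde\beta)+q_n(0)-\psi(\beta_{P_n})$, which is bounded. On the event of Lemma S2,
$$
S_{P_n}(\tilde\beta)=-\{\tilde H+O(n^{-c})\}(\tilde\beta-\beta_{P_n}),
$$
so $|e_n|\le Cn^{-c}n_0^{-s/(2s+1)}\log n$. Thus all moments of $e_n/\hat r$ tend to zero.

Let $Z_n(\phi)=\{\hat S(\phi)-\int\phi q_n\}/\hat r$. The polynomial conditions on $\phi_0,\dots,\phi_d$ give
$$
\{\hat\psi_T-\psi(\beta_{P_n})\}/\hat r=e_n/\hat r+Z_n(\phi_0)+\Gamma\{Z_n(\phi_1),\dots,Z_n(\phi_d),\zeta\}.
$$
Taking $\Gamma=0$ proves (a).

For general $T$, the mean vector of $[Z_n(\phi_j)]_{j\le d}$ is bounded. It is within $o_p(1)$ of the mean in (2.6) for the drift $g_n/\max(1,[g_n]_s)$, which has seminorm at most one and vanishes at zero. Weak convergence is uniform over bounded shifts because $\Gamma$ and $\ell$ are continuous. The moment bounds give uniform integrability. Hence
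$$
\limsup_nE_{P_n}\ell[\{\hat\psi_T-\psi(\beta_{P_n})\}/r_n]\le\mathcal R(T).
$$
This holds for every sequence $P_n\to P_0$, so $\lim_{\delta\downarrow0}\limsup_n\mathcal R_{n,\delta}(\hat\psi_T;r_n)\le\mathcal R(T)$. Lemma 1 now gives (b). ∎

### S4. Proof of Theorem 1(c)

*Step 1: perturbations.* Let $g_1,g_2$ be small bounded functions of $x$ that vanish for $t\notin\mathcal I$. Define $P[g_1,g_2]$ as follows. Keep $Q$, replace $f$ by $fe^{g_2}/\int fe^{g_2}dt$, and multiply the conditional law of $(A,Y)$ given $X$ by $1+g_1\varepsilon/\sigma^2$.

Since $E(\varepsilon\mid X,A)=0$, this is a law with the same propensity score. Since $E(V\mid X)=D$ and $E(V\varepsilon\mid X)=\sigma^2$, its treatment effect is $D+g_1$.

Suppose that $P$ is interior, and that $g_1,g_2$ and their first $t$-derivatives are uniformly small. The function $\varepsilon/\sigma^2$ is bounded and Lipschitz in $t$. So C1 and the bound on $|\log f|$ continue to hold with a constant below $K$.

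The value function changes little in $C^2(\mathcal B)$, so C3 also continues to hold with a constant below $K$. Near $\beta_P$ this follows from the Hessian, and elsewhere from uniform closeness. Only the two seminorm bounds need separate verification.

*Step 2: flattening near the boundary.* Let $u=t+\beta_{P_0}'w$, and let $R_D,R_f$ be the Taylor remainders under $P_0$ at $u=0$. For small $L$, put
$$
P_*=P_0[-\chi_L(u)R_D,\,-\chi_L(u)R_f].
$$
The perturbations are $O(L^s)$, and their derivatives are $O(L^{s-1})$. By Lemma S1, $\chi$ can be chosen so that both seminorms stay below their bounds by a fixed amount. Hence $P_*$ is interior, and $P_*\to P_0$ as $L\to0$.

At $u=0$, the product $Df$ changes only through the normalizing factor, which is $1+O(L^{s+1})$. Thus $\beta_{P_*}-\beta_{P_0}=O(L^{s+1})$. For small $L$, both $D$ and $\log f$ under $P_*$ are therefore polynomials in $t$ of degree at most $k$ on the strip $|t+\beta_{P_*}'w|\le L/2$.

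By Lemma S3(i) and (S.1), it suffices to prove the bound at $P_*$, with its own scale and an arbitrary radius. From now on, all quantities refer to $P_*$, and $u=t+\beta_{P_*}'w$.

*Step 3: the submodel.* Put
$$
h=(nJ)^{-\frac1{2s+1}},\qquad b_1=\Big(\frac{|a|\sigma_\circ^2}{C_D}\Big)^{\frac1{s+1}},\qquad b_2=\Big\{\frac{n|aD_\circ|}{(n+N)C_f}\Big\}^{\frac1{s+1}},
$$
so that $r_n=Jh^s$. For $g\in\mathcal G$, let $P_{n,g}=P_*[g_1,g_2]$, where
$$
g_1=\operatorname{sgn}(a)\,C_D(hb_1)^sg\Big(\frac u{hb_1}\Big),\qquad
g_2=\operatorname{sgn}(aD_\circ)\,C_f(hb_2)^sg\Big(\frac u{hb_2}\Big). \tag{S.4}
$$
These functions are set to zero where the bandwidth is zero. They have seminorms at most $C_D$ and $C_f$, and support in $|u|\le Ch$. Their derivatives of order $j\le k$ are $O(h^{s-j})$.

To verify C2, take two values of $t$.

- If both lie in the strip, the unperturbed $k$th derivatives agree, so the bound for (S.4) applies.
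- If neither lies in $|u|\le Ch$, the bound for $P_*$ applies.
- Otherwise they are at least $L/4$ apart, and the slack at $P_*$ absorbs the $O(h^{s-k})$ change.

So $P_{n,g}\in\mathcal P$ for large $n$, and $P_{n,g}\to P_*$ in total variation.

*Step 4: the parameter.* We have
$$
S_{P_{n,g}}(\beta_{P_*})=\int f_\circ(g_{1\circ}+D_\circ g_{2\circ})\,w\,dQ+O(h^{s+1}),
$$
and $H_{P_{n,g}}(\cdot)\to H_{P_*}(\cdot)$ uniformly. Hence $\beta_{P_{n,g}}-\beta_{P_*}=O(h^s)$, and
$$
\begin{aligned}
\psi(\beta_{P_{n,g}})-\psi(\beta_{P_*})
&=h^sg(0)\int f_\circ|a|(C_Db_1^s+C_f|D_\circ|b_2^s)\,dQ+o(h^s)\\
&=r_n\{g(0)+o(1)\}.
\end{aligned}\tag{S.5}
$$

*Step 5: the likelihood.* Write the likelihood ratio of subject $i$ as $1+y_i(g)$. Under $P_*$, the $y_i(g)$ are independent, centered and $O(h^s)$.

By the Cauchy–Schwarz inequality, $(\int f|g_2|\,dt)^2\le Ch\int fg_2^2\,dt$, so the normalization is negligible. Up to an $L_2$ error of smaller order, $y_i(g)$ equals $g_1\varepsilon/\sigma^2+g_2$ for a labeled subject and $g_2$ for an unlabeled one. The two terms are orthogonal. For $g,\tilde g\in\mathcal G$, it follows that
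$$
\sum_iE\,y_i(g)y_i(\tilde g)
=nh^{2s+1}\int g\tilde g\int f_\circ\Big\{\frac{C_D^2b_1^{2s+1}}{\sigma_\circ^2}+\frac{n+N}nC_f^2b_2^{2s+1}\Big\}dQ+o(1).
$$
The $Q$-integral equals the one in (S.5) and tends to $J$. So the right side tends to $\int g\tilde g$.

Fix a finite $F\subset\mathcal G$. The Lindeberg theorem and a second-order expansion of the logarithm show that the log likelihood ratios converge jointly to $\{\xi(g)-\|g\|_2^2/2:g\in F\}$. Thus the experiments indexed by $F$ converge to (2.6).

Take any estimators $\hat\psi$, and truncate $\{\hat\psi-\psi(\beta_{P_*})\}/r_n$ to a compact interval whose interior contains every $g(0)$, $g\in F$. By (S.5), this does not increase the risks for large $n$. Every subsequence has a further subsequence along which the truncated statistic converges in law under each $g\in F$.

The asymptotic representation theorem states that such limit laws, in experiments converging to a dominated experiment, are those of one randomized statistic in the limit experiment (van der Vaart, 1998, Theorem 9.3). By (S.5), the limiting maximum risk is at least $\mathfrak m(F)$. Take the supremum over $F$ and apply Lemma 1. ∎

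### S5. Proof of Theorem 2

As in Section S4, it suffices to work at $P_*$. Put $h=\{I_2/(nI_1^2)\}^{1/(2s+1)}$, so that
$$
\bar r_n=I_1h^s=\{I_2/(nh)\}^{1/2}.
$$
After rescaling the kernel, we may assume that (2.3) uses this bandwidth. Define $P=P_{n,g}$ by (S.4) with $b_1=b_2=1$. As before, $P\in\mathcal P$ for large $n$, $P\to P_*$, and $\beta_P-\beta_{P_*}=O(h^s)=o(h)$.

By Lemma S2, with $a_P$ denoting $a$ computed under $P$,
$$
\psi(\check\beta)-\psi(\beta_P)=\frac1n\sum_ia_P(W_i)V_i\,\phi_{(h)}(X_{i1}+\beta_P'W_i)+o_p(\bar r_n).
$$
Since $S_P(\beta_P)=0$, this average has mean
$$
\iint\phi(v)\,a_P(w)\{(Df)_P(hv-\beta_P'w,w)-(Df)_P(-\beta_P'w,w)\}\,dv\,dQ .
$$
For $|u|\le Ch$, we have $(Df)_P=(Df)_{P_*}+f_\circ(g_1+D_\circ g_2)+o(h^s)$. The first term is smooth on the strip and contributes $\bar r_n\{c_0+o(1)\}$, where $c_0$ does not depend on $g$. The second contributes $\bar r_n\{\int\phi g-g(0)+o(1)\}$.

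Next, $V=\varepsilon+E(V\mid X,A)$, so $E(V^2\mid X)\ge\sigma^2+D^2$. The variance of the average is therefore $\bar r_n^2\{\|\phi\|_2^2+c_1+o(1)\}$, where $c_1\ge0$ does not depend on $g$.

By the Lindeberg theorem, the normalized error converges in law to $T-g(0)$ in (2.6), where $T$ is $Z(\phi)$ plus an independent $N(c_0,c_1)$ variable. This is a randomized rule, so its maximum risk on a finite set $F$ is at least $\mathfrak m(F)$. The portmanteau theorem and Lemma 1 give the risk bound.

Finally, apply Hölder's inequality on two copies of $\mathcal W$, each with measure $f_\circ\,dQ$, to
$$
x=(C_D|a|,\ C_f|aD_\circ|),\qquad y=(a^2\sigma_\circ^2,\ a^2D_\circ^2).
$$
This gives $J_1+J_2=\int x^{1/(s+1)}y^{s/(s+1)}\le\bar J$. Equality requires $y$ to be proportional to $x$, which forces $|a|\sigma_\circ^2$ to be almost surely constant on $\{a\ne0\}$. ∎
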